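# The Price of Triangulation in Angle-Constrained Formation Control: Sharp Thresholds on the Sensing Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar angle-constrained formation can be stabilized over a Leader-First Follower sensing graph that is not triangulated, at an exponential rate set by its follower angles. This paper asks how much is gained by dropping triangulation. We fix the target shape and the two leading agents, at distance $\ell\le R$, and compare the fastest graph of sensing range $R$ with the fastest triangulated graph of range $R'$. For $R'<2R$, there may be no triangulated graph. For $2R\le R'<2R+\ell$, one always exists, but its worst-case rate ratio is of order $(d/R)^2$ as the least agent spacing $d$ tends to zero. For $R'>2R+\ell$, the loss is bounded independently of the shape, the spacing and the number of agents. With unlimited range, triangulation costs at most half of each follower angle, hence at most a factor of four in rate, and this is sharp. All proofs are constructive.

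## 1. INTRODUCTION

Formation control steers a team of agents to a prescribed shape from local measurements, with the shape encoded by displacements, distances, bearings or angles [1,2]. Angles leave the position, orientation and size of the formation free. The stabilization theory for angles in [2] was built on undirected triangulated graphs.

The Leader-First Follower (LFF) architecture is a directed alternative in which each follower watches two earlier agents. It was used with distances in [3] and with bearings in [4]. In [5], Li, Shen, Jing and Song combined it with the linear angle constraint of [6] and obtained two results. First, the two agents watched by a follower need not watch each other, so the sensing graph may be non-triangulated. Second, the convergence rate depends only on the angles at the followers.

Together, these results raise a question that, to our knowledge, has not been asked: *for a given shape, how much speed or sensing range does a non-triangulated graph save?*

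The closest earlier work concerns existence. In [7], the sensing radius of a network is doubled or tripled to produce graphs that are easy to localize. In [8], spanning 2-trees, which are the triangulated graphs used here, are built from spanning trees. Neither construction controls angles. Thin triangles are discarded in the localization method of [9], at the price of leaving nodes out. More recently, [10] characterized the acyclic graphs that are generically stable under distance-based control, and [11] bounded a bearing rigidity margin by the follower angles of a given graph. These works do not compare the best graphs that one shape admits.

The contribution of this paper is that comparison. Let $\rho(R)>0$ be the best rate of an LFF graph of range $R$, and let $\rho_\triangle(R')$ be the best rate of a triangulated one of range $R'$. Both graphs have the same two leading agents, at distance $\ell\le R$.

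| Range $R'$ | Worst case of $\rho_\triangle(R')/\rho(R)$ | Theorems |
|---|---|---|
| $R'<2R$ | no triangulated graph exists | 4 |
| $2R\le R'<2R+\ell$ | of order $(d/R)^2$ as $d\to0$ | 2, 4 |
| $R'=2R+\ell+\varepsilon R$, $0<\varepsilon\le1$ | at least $c\,\varepsilon^6$, with $c>0$ absolute | 3 |
| $R'=R=\infty$ | infimum exactly $1/4$ | 1, 5 |

The first three rows hold for every value of $\ell/R\in(0,1]$. Whether the loss is bounded at the single value $R'=2R+\ell$ is not decided here.

*Notations:* Agents are identified with their target positions, and $|ab|$ is the distance between $a$ and $b$. For $a,b\ne u$, let $\theta(u;a,b)\in[0,\pi/2]$ be the angle between the *lines* $ua$ and $ub$, and let $\sigma(u;a,b)=\sin\theta(u;a,b)$. The quantity
$$[uab]=|ua|\,|ub|\,\sigma(u;a,b)$$
is twice the area of the triangle $uab$, so it is symmetric in its three arguments.

## 2. Problem Formulation

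### 2.1 Graph-Related Notions

A *shape* is a set $\mathcal V$ of $n\ge3$ agents with distinct target positions $p_k\in\mathbb R^2$. Agent 1 is the leader and agent 2 is the first follower. The remaining agents are called *followers*. We write $\ell=|12|$, and $d$ for the least distance between two agents.

An *LFF graph* is obtained by placing the agents in some order that begins with $1,2$. Agent 2 senses agent 1. Each follower $k$ senses two earlier agents $i,j$, its *neighbors*, and we say that $k$ *follows* $ij$. Its *follower angle* is $\theta_k=\theta(k;i,j)$.

A *link* is a sensing edge with its direction ignored. The *range* of the graph is the length of its longest link in the target shape. The graph is *triangulated* if the two neighbors of every follower are linked.

### 2.2 Agent Dynamics and Convergence Rate

Identify the plane with $\mathbb C$, and let $z_k(t)$ be the position of agent $k$. Under the stabilizing law of [5], agents 1 and 2 stand still, and
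$$\dot z_k=-\sin^2\theta_k\,\big(z_k-(1-w_k)z_i-w_kz_j\big),\qquad w_k=\frac{p_k-p_i}{p_j-p_i}. \tag{1}$$
The follower dynamics are lower triangular, with eigenvalues $-\sin^2\theta_k$. The exponent of the slowest mode is therefore $\min_k\sin^2\theta_k$, which we call the *rate* of the graph.

Let $\rho(R)$ be the largest rate of an LFF graph of range at most $R$. Let $\rho_\triangle(R)$ be the same maximum over triangulated graphs. An empty maximum is zero.

**Assumption 1.** The shape and agents 1, 2 are prescribed, and $\rho(R)>0$. In particular, $\ell\le R$. The order of the followers is free.

**Remark 1.** A small follower angle can be compensated by multiplying (1) by a large gain. All results below are statements about the angles themselves, so they also describe how large that multiplier must be. They do not concern overshoot or the lengths of links during the transient.

### 2.3 Problem Statement

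*Problem 1:* (Speed) With unlimited range, how small can $\rho_\triangle/\rho$ be?

*Problem 2:* (Range) For which $R'$ must a triangulated graph of range at most $R'$ exist? For which $R'$ is $\rho_\triangle(R')/\rho(R)$ bounded away from zero over all shapes?

## 3. Triangulating an LFF Sensing Graph

### 3.1 Follower Angles and the Fastest Graph

The constructions rest on the triangle inequality for directions.

**Lemma 1.** Let $a,b,y\ne u$. Then $\theta(u;a,b)\le\theta(u;a,y)+\theta(u;y,b)$, and the same inequality holds for $\sigma$. Consequently,
$$|uy|\,[uab]\le|ub|\,[uay]+|ua|\,[uby]. \tag{2}$$
If also $y\notin\{a,b\}$, then some $x\in\{a,b\}$ satisfies
$$[uxy]\ge\frac{|uy|\,[uab]}{|ua|+|ub|},\qquad \sigma(y;u,x)\ge\frac{[uab]}{(|ua|+|ub|)\,|xy|}. \tag{3}$$

*Proof:* The angle is a metric on lines through $u$. The sine is increasing and concave on $[0,\pi/2]$ and vanishes at $0$, so $\sigma$ is a metric too. Multiplying its triangle inequality by $|ua||ub||uy|$ gives (2). Taking the $x$ with the larger $[uxy]$ gives (3). ∎

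The fastest unrestricted graph is found by a standard bottleneck argument, of the kind used in [12].

**Lemma 2.** Under Assumption 1, start with agents 1, 2. Repeatedly let an unplaced agent follow two placed agents within distance $R$ of it, choosing the triple with the largest follower angle. The resulting graph has rate $\rho(R)$.

*Proof:* Fix an optimal graph. At every stage, the first agent in its order that is still unplaced has both of its neighbors placed. Hence a triple with $\sin^2\theta\ge\rho(R)$ is always available. ∎

In Sections 3.3 and 3.4, $\mathcal G$ denotes such a fastest graph, the agents are numbered in its order, and $s=\sqrt{\rho(R)}$.

### 3.2 Unlimited Range

**Theorem 1.** For every LFF graph there is a triangulated one, with the same order, in which each follower angle is at least half as large. Hence
$$\rho_\triangle(\infty)\ge\frac{1-\sqrt{1-\rho(\infty)}}2\ge\frac{\rho(\infty)}4. \tag{4}$$

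*Proof:* Let $k$ follow $ij$. If $1\in\{i,j\}$, keep these neighbors. Otherwise, Lemma 1 gives $x\in\{i,j\}$ with $\theta(k;1,x)\ge\theta_k/2$, and we let $k$ follow $1x$. Every other agent is now linked to agent 1, so the new graph is triangulated. The half-angle formula gives (4). ∎

We call this new graph the *fan* of the original one. Its links can be as long as the whole formation.

### 3.3 Twice the Range

The construction behind [7,8] lets each agent follow an edge adjacent to its own edge in a spanning tree. To control the angles, we choose the tree backwards, starting from the last follower.

**Theorem 2.** Under Assumption 1,
$$\rho_\triangle(2R)\ge\Big(\frac d{8R}\Big)^2\rho(R).$$

*Proof:* For $u=n,n-1,\dots,4$, we choose one of the two $\mathcal G$-neighbors of $u$ as its host $g(u)$. When $u$ is reached, the agents hosted by $u$ are known. If there are none, choose $g(u)$ arbitrarily. Otherwise, let $c(u)$ be the earliest of them, and use Lemma 1 to choose $g(u)$ with
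$$\sigma(u;g(u),c(u))\ge s/2 .$$

Now let agent 3 follow $12$, and place $y=4,\dots,n$ in turn. Write $u=g(y)$. In each case below, $y$ follows a link $ux$ of length at most $R$. This creates the link $yu$ and a link $yx$ of length at most $2R$.

*Case 1: $u\ge4$ and $y=c(u)$.* Take $x=g(u)$. Then
$$\sigma(y;u,x)=\sigma(u;x,y)\,\frac{|ux|}{|xy|}\ge \frac{ds}{4R}.$$

*Case 2: $u\ge4$ and $y>c(u)$.* Agent $u$ is already linked to $a=g(u)$ and $b=c(u)$. Since $|ua|,|ub|\ge d$,
$$\frac{[uab]}{|ua|+|ub|}\ge\frac{ds}4. \tag{5}$$
By (3), some $x\in\{a,b\}$ gives $\sigma(y;u,x)\ge ds/(8R)$.

*Case 3: $u\le3$.* Let $\{u,a,b\}=\{1,2,3\}$. Then $[uab]\ge|13|\,|23|\,s$ and $|ua|+|ub|\le2(|13|+|23|)$. Thus (5) holds, and we conclude as in Case 2. ∎

### 3.4 A Uniform Bound above $2R+\ell$

The main result removes the dependence on the spacing.

**Theorem 3.** There is an absolute constant $c>0$ such that, under Assumption 1 and for every $0<\varepsilon\le1$,
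$$\rho_\triangle(2R+\ell+\varepsilon R)\ge c\,\varepsilon^6\rho(R).$$

Closely spaced agents will be handled by small fans, and widely spaced agents by the backward choice of Theorem 2. The remaining obstacle is an agent at which two thin chains point from different directions. Such an agent needs a link between the chains, and this link must be reserved before both chains are built. We therefore make a plan first and build the graph afterwards.

*Proof:* Scale so that $R=1$, and put
$$\delta=\frac{\varepsilon}{200},\quad r=1+50\delta\le\frac54,\quad A=\frac{\delta^2s}{16},\quad B=\frac{\delta^3s}{100},\quad \eta=\frac s{75}.$$

***Step 1 (The plan).*** The plan *enrolls* agents and *promises* certain links, all of length at most $r$. Each enrolled agent receives one of four permanent roles: *satellite*, *line hub*, *free hub* or *helper*. Agents of the last three kinds are all called *hubs*.

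- A satellite has a promised link, shorter than $\delta$, to a hub.
- A line hub $h$ has a *spoke*. This is a promised link $hh'$ to another hub, with $\delta\le|hh'|\le\max\{\ell,3\delta\}$.
- The *reach* $\mu(h)$ is $2\delta$ for a line hub and $3\delta$ for the other hubs.

An *option* for an unenrolled agent $u$ is an enrolled agent $x$ with $\delta/2\le|ux|\le r$, together with one of the following reasons:

- **(O1)** $x$ is a free hub.
- **(O2)** Some promised link $xx'$ has $[xx'u]\ge B$.
- **(O3)** $x$ is a line hub whose spoke $xx'$ has $[xx'u]<B$.

Options of types (O1) and (O2) are *strong*. Those of type (O3) are *weak*.

To start, let $m$ be the first agent with $|1m|\ge\delta$. If there is none, the fan of $\mathcal G$ proves the theorem. Otherwise, $|1m|\le1+\delta$. Build the fan on agents $1,\dots,m$, promise its links at agent 1, and enroll $2,\dots,m-1$ as satellites of agent 1.

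If $m=2$ or $|1m|\le3\delta$, enroll $1$ and $m$ as line hubs, both with spoke $1m$. Otherwise, enroll them as free hubs. In that case $m$ follows some $1i$ with $|1i|<\delta$. The triangle $1im$ then has sides at most $r$ and $[1im]\ge3\delta\cdot2\delta\cdot s/2\ge A$.

Next apply the following moves until none is possible, **always preferring (P)**. In each move, $u$ and $v$ denote unenrolled agents.

- **(P)** Suppose that $u$ has a weak option $x$, and that no free hub lies within distance $r$ of $u$. Suppose also that $v$ and a hub $g$ satisfy
$$\delta/2\le|uv|\le r,\quad [xuv]\ge A,\quad |gv|\le\mu(g),\quad [guv]<B .$$
Enroll $u$ as a free hub. Enroll $v$ as a helper with *pivot* $u$ and *reference* $g$. Promise $uv$.

- **(N)** Suppose that $|uh|\le\mu(h)$ for a hub $h$. If $h$ is a line hub, require also a promised link $hx$ with $\sigma(u;h,x)\ge\eta$. Promise $uh$. Enroll $u$ as a satellite of $h$ if $|uh|<\delta$, and otherwise as a line hub with spoke $uh$.

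- **(F)** Suppose that $u$ has two options $x,y$ with $\sigma(u;x,y)\ge s/2$. Suppose also that it has a strong option, which may be one of these. Enroll $u$ as a free hub and record these options.

***Step 2 (Every agent is enrolled).*** Suppose not. Let $k$ be the first agent in the order of $\mathcal G$ that is left out. Its $\mathcal G$-neighbors $i,j$ are enrolled. Since (N) does not apply,
$$|kh|>3\delta\quad\text{for every free hub or helper }h. \tag{6}$$

We claim that $k$ has an option $x$ with $\sigma(k;i,x)\le s/4$. Starting at $i$, walk by the following rules:

- From a satellite, go to its hub.
- From a line hub closer than $\delta/2$ to $k$, go to the other end of its spoke.
- From a helper, go to its reference.
- At any other agent, stop.

We first bound the length of this walk. A step from a helper $v$ arrives at a hub $g$ with
$$|kg|>\delta. \tag{7}$$
If $g$ is a line hub, this follows from $|kv|>3\delta$ and $|gv|\le2\delta$. Otherwise, it follows from (6). A spoke step arrives at a distance between $\delta/2$ and $1+\delta/2$ from $k$. Hence the walk consists of at most one satellite step, then at most one spoke step, and then only helper steps.

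The helpers visited are distinct, because a reference is enrolled before its helper. By the condition in (P), their pivots are pairwise more than $r$ apart. Seventeen consecutive helpers would have their pivots in a disc of radius $r+48\delta\le3r/2$. This would give seventeen disjoint discs of radius $r/2$ inside a disc of radius $2r$, which is impossible by area. So there are at most 16 helper steps. The walk thus has at most 18 steps and stays within distance $1+49\delta\le r$ of $k$.

The walk ends at a free hub, or at a line hub at distance at least $\delta/2$ from $k$. Either is an option for $k$. We now check that for each step $a\to b$, either $a$ is already an option or $\sigma(k;a,b)<\eta$.

- *Satellite step.* If $|kb|\le2\delta$, then $b$ is a line hub by (6), and the failure of (N) gives $\sigma(k;a,b)<\eta$. Otherwise $|ka|>\delta$. Then either $a$ is an option of type (O2), or $\sigma(k;a,b)<B/(2\delta^2)<\eta$.

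- *Spoke step.* The failure of (N) gives $\sigma(k;a,b)<\eta$.

- *Helper step.* Let $u$ be the pivot of $a$. If $[auk]\ge B$, then $a$ is an option of type (O2). Otherwise, (2) and the conditions in (P) give
$$\tfrac\delta2\,[abk]\le|ak|\,[abu]+|ab|\,[aku]<2B .$$
By (6) and (7), $\sigma(k;a,b)<4B/(3\delta^3)=\eta$.

Let $x$ be the first option on the walk. Then $\sigma(k;i,x)\le18\eta<s/4$, as claimed.

In the same way, $k$ has an option $y$ with $\sigma(k;j,y)\le s/4$. Since $\sigma(k;i,j)\ge s$,
$$\sigma(k;x,y)\ge s/2,\qquad [xky]\ge\delta^2s/8\ge A>B. \tag{8}$$

Move (F) does not apply, so $k$ has no strong option. By (6), no free hub lies within distance $r$ of $k$. Moreover, $x$ and $y$ are line hubs whose spokes satisfy $[xx'k]<B$ and $[yy'k]<B$. By (8), they are not the two initial hubs, whose common spoke joins them.

After exchanging their names if necessary, $y$ was therefore enrolled by a move (N) at a time when $x$ was already enrolled. In that move $h=y'$, so $|y'y|\le\mu(y')$. At that time, (P) was available with $u=k$, $v=y$, $g=y'$ and the weak option $x$. This contradicts the preference for (P). Hence every agent is enrolled.

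***Step 3 (Backward selection).*** Each non-initial free hub now selects one option, and possibly a *partner*. The *clients* of a free hub or helper $h$ are:

- the agents enrolled by (N) at $h$;
- the free hubs that select $h$ as an option of type (O1).

An agent is a client of at most one hub, and it is enrolled after that hub.

A pivot selects the weak option used in its move (P), and its partner is its helper. The hubs enrolled by (F) are treated in reverse order of enrollment, so the clients of each such hub $u$ are known when it is reached.

If $u$ has a client at distance at least $\delta/2$, take one such client $v$ as its partner. By Lemma 1, one of the two recorded options that are separated by $\sigma\ge s/2$, say $x$, satisfies $\sigma(u;x,v)\ge s/4$. Select it. If $u$ has no such client, it has no partner and selects its recorded strong option.

Thus, whenever $u$ has a partner $v$, its selected option $x$ satisfies
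$$|ux|\le r,\qquad |uv|\le r,\qquad [xuv]\ge A. \tag{9}$$

***Step 4 (Construction of the graph).*** Begin with the initial fan, and give the other agents a turn in order of enrollment. A helper shares the turn of its pivot. After the turn of $u$, it is placed and the link promised at its enrollment exists. In addition, each free hub or helper $u$ is a vertex of a triangle of links $T(u)$, as follows:

- **(a)** If $u$ is an initial free hub or has a partner, then $[T(u)]\ge A$ and both sides at $u$ have length at most $r$.
- **(b)** Otherwise, $[T(u)]\ge B$ and all sides have length at most $2r$.

Step 1 gave (a) for initial free hubs. In case (b), all clients of $u$ lie within distance $3\delta$ of it. At the turn of $u$, exactly one of four rules applies.

1. If $u$ was enrolled by (N) at a line hub, it follows the promised link used in that move.
2. Suppose that $u$ is a client of $h$. If it is the partner of $h$, it is already placed and linked to $h$. Otherwise, it follows the side of $T(h)$ at $h$ supplied by (3).
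3. If $u$ selected an option $x$ of type (O2), it follows $xx'$.
4. If $u$ selected a weak option $x$, then it has a partner $v$. First $v$ follows the spoke $xx'$, and then $u$ follows $xv$.

After rule 2 or 3, if $u$ has a partner $v$, let $v$ follow $xu$, where $x$ is the selected option of $u$. Only partners are placed ahead of their turn, and each belongs to a single hub. So every agent is placed exactly once, and it follows an existing link.

If $u$ has a partner $v$, set $T(u)=xuv$. Then (a) is (9). If $v$ is a helper, the same triangle gives (b) for $v$.

It remains to check (b) for a non-initial free hub $u$ without a partner. Under rule 3, take $T(u)=xx'u$. Under rule 2, $u$ is a client of a free hub $h$ at distance at least $\delta/2$, so $h$ satisfies (a). If $u$ is the partner of $h$, take $T(u)=T(h)$. Otherwise, take the triangle just created. Its sides are at most $2r$, and (3) gives $[T(u)]\ge\delta A/(4r)\ge B$.

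The graph is thus a triangulated LFF graph on all agents.

***Step 5 (Lengths and angles).*** Every link has length at most $2r+3\delta$, except possibly the link $vx'$ of rule 4. That link satisfies
$$|vx'|\le|vu|+|ux|+|xx'|\le2r+\ell+3\delta .$$
So the range is at most $2+\ell+103\delta\le2+\ell+\varepsilon\le4$.

The sine of a follower angle is at least $s/2$ in the initial fan and at least $\eta$ under rule 1. Under rule 2, it is at least $B/(4r\cdot4)\ge B/20$ by (3).

Every other placement forms a triangle with $[\,\cdot\,]\ge B$, so its sine is at least $B/16$. The area bound is immediate from (O2) and (9), except for the first placement in rule 4. There, (2) at the vertex $x$ gives
$$\delta A\le|xx'|\,[xuv]\le|xv|\,[xux']+|xu|\,[xvx']\le2rB+r\,[xvx'].$$
Since $\delta A=25B/4$ and $r\le5/4$, we get $[xvx']\ge3B$.

All sines are therefore at least $B/20=\delta^3s/2000$, which proves the theorem. ∎

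**Remark 2.** The proof gives $c=(2000\cdot200^3)^{-2}$, which is far too small to serve as a design figure. The content of Theorem 3 is that the loss does not depend on $n$, $d$, $\rho(R)$ or the shape. We do not claim that the exponent 6 is optimal.

## 4. EXTREMAL FORMATIONS

This section shows that both range thresholds, the order $(d/R)^2$ and the factor four are sharp.

### 4.1 Limited Range

Let $R=1$, and put $p_2=p_1+(\ell,0)$. Let $\Gamma$ be a compact connected curve that passes through $p_1$ and avoids $p_2$. For small $\tau>0$, the *wire* along $\Gamma$ consists of the corners of all closed squares of the lattice $p_1+\tau\mathbb Z^2$ that meet $\Gamma$. It lies within distance $2\tau$ of $\Gamma$.

**Lemma 3.** For small $\tau$, the wire together with agent 2 has an LFF graph of range at most 1 whose follower angles are at least $\pi/4$.

*Proof:* Let $p_1+(\tau,\tau)$ follow $12$. Its links have length at most $\ell$, and its angle is at least $\pi/4$. Once two corners of a square are placed, each remaining corner can follow them at angle $\pi/4$ or $\pi/2$. The closed squares meeting a connected curve are connected through common sides, so the whole wire can be placed. ∎

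**Theorem 4.** Fix $0<\ell\le R<\infty$.

(i) For every $R'<2R$, some shape with $|12|=\ell$ and $\rho(R)>0$ has no triangulated LFF graph of range at most $R'$.

(ii) For every $R'<2R+\ell$, there is a constant $C$, depending only on $R'/R$ and $\ell/R$, with the following property. For every sufficiently small $d$, some shape with $|12|=\ell$, least spacing $d$ and $\rho(R)>0$ satisfies
$$\rho_\triangle(R')\le C\,(d/R)^2\rho(R).$$

*Proof:* Take $R=1$. In both examples, an agent $k$ is at the origin and $\tau$ is sufficiently small.

(i) Choose $a$ with $\max\{1,R'\}<a<2$, and $t\in(0,\pi/4)$ with $2\cos t>R'$. Lay a wire along the upper half of the circle of radius $a$ about the origin, with $p_1=(0,a)$. Add agents $i,j$ at $(\pm\cos t,\sin t)$.

Agent $i$ is within distance 1 of all corners of a square containing $ap_i$. It can follow two of them that are not collinear with it, and the same holds for $j$. Then $k$ can follow $ij$, so $\rho(1)>0$.

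In a triangulated graph, every follower lies in a triangle of links. No agent other than $i$ and $j$ is within distance $R'$ of $k$, and $|ij|>R'$. Hence no triangulated graph has range at most $R'$.

(ii) Choose $t\in(0,\pi/4)$ with $1+\ell+\cos t>R'$. Put
$$p_1=(-1-\ell,0),\qquad p_2=(-1,0),\qquad e=(\cos t,\sin t).$$
Let $\Gamma$ run straight from $p_1$ to $(-5,0)$, then along the upper arc of the circle of radius 5 to $5e$, and then straight to $e$. The shape consists of this wire, agent 2 and agent $k$. Its least spacing is $d=\tau$.

Agent $k$ can follow agent 2 and the lower left corner of a square containing $e$. Both links have length at most 1, and the angle tends to $t$ as $\tau\to0$. By Lemma 3, $\rho(1)\ge\frac12\sin^2t$.

Now consider a triangulated graph of range at most $R'<3$. The wire agents within distance 4 of the origin form two sets. The set $W_-$ lies within $2\tau$ of the first segment of $\Gamma$, and $W_+$ lies within $2\tau$ of the last. Their horizontal separation is at least $1+\ell+\cos t-4\tau>R'$, so no link joins them.

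We claim that no agent of $W_+$ placed before $k$ is linked to agent 2. Otherwise, let $v$ be the first such agent. Agent 2 senses only agent 1, so $v$ follows an earlier link $2x$. The agent $x$ is within distance 4 of the origin and is not $k$. By the choice of $v$, it is not in $W_+$. Thus $x\in W_-$, which is impossible because $x$ is linked to $v$.

The two neighbors of $k$ are linked. They therefore both lie in $W_-\cup\{2\}$ or both lie in $W_+$. In either case they are within $2\tau$ of one line through $k$, and at distance at least $1/2$ from $k$. Hence $\sin\theta_k\le8\tau$, and (ii) holds with $C=128/\sin^2t$. ∎

### 4.2 Unlimited Range

**Theorem 5.** For every $\alpha\in(0,\pi/2)$, some five-agent shape has
$$\rho(\infty)=\sin^2\alpha,\qquad \rho_\triangle(\infty)=\sin^2(\alpha/2).$$
Thus the first inequality in (4) is attained, and the constant $1/4$ cannot be increased.

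*Proof:* Put $q=\cot(\alpha/2)>1$, and take
$$p_1=(-1,0),\quad p_2=(1,0),\quad p_3=(0,q),\quad p_4=(0,-q),\quad p_5=(q^2,0).$$
Let agents 3 and 4 follow $12$, and let agent 5 follow $34$. All three follower angles equal $\alpha$. In any LFF graph, the third agent placed follows $12$, at angle $\alpha$ or $0$. Hence $\rho(\infty)=\sin^2\alpha$.

Suppose that a triangulated graph has all follower angles greater than $\alpha/2$. Agent 5 sees agents 1 and 2 in the same direction, and agents 3 and 4 at angle $\alpha/2$ on either side of it. It must therefore follow $34$, so it comes last and $34$ is a link. The later of agents 3 and 4 then follows the earlier one and one of agents 1, 2. Its follower angle is exactly $\alpha/2$, a contradiction.

Theorem 1 gives the matching lower bound, and the ratio of the rates tends to $1/4$ as $\alpha\to0$. ∎

## 5. CONCLUSION

For planar formations with a prescribed leader and first follower, we determined the range thresholds that separate triangulated from non-triangulated sensing. A triangulated graph is guaranteed to exist from range $2R$ on. It can be arbitrarily slower below $2R+\ell$, and it loses only a bounded factor at any fixed range above $2R+\ell$. With unlimited range, the worst-case factor is exactly four. The endpoint $2R+\ell$, the best constants above it, and the version in which the two leading agents may be chosen anew remain open.
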